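# The Best-Case Subsampling Error of Stochastic Gradient Langevin Dynamics and Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Gradient Langevin Dynamics (SGLD) and their continuous-time idealisation, the Stochastic Gradient Langevin Diffusion (SGLDiff), follow the gradient of one data subset at a time. The resulting error is a power of the learning rate $\eta$ and has been regarded as intrinsic. We determine how small this error can be made by changing only the choice of the subset. For $k$ steps of SGLD with gradient errors at most $\sigma$, the optimal total variation distance from the full-data algorithm is $\min\{1,\sqrt{k}\,e^{-\pi^2/(\eta\sigma^2)}\}$, up to a power of $\eta\sigma^2$. The bound is independent of the dimension and the size of the data set, and it needs no convexity. Errors below any power of $\eta$ are attainable with $1+o(1)$ subset gradients per step. For smooth targets and non-degenerate gradient errors, the choice of subset can also cancel the discretisation error to any order. For SGLDiff, the best-case error is zero above a finite switching rate, which we find exactly in the case of two subsets.

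## 1 INTRODUCTION AND MAIN RESULTS

Bayesian learning describes the uncertainty in a trained model by a posterior distribution, which usually has to be explored by Markov chain Monte Carlo (MCMC). With large data sets, evaluating the whole likelihood in every step is too expensive. The Stochastic Gradient Langevin Dynamics (SGLD) of Welling and Teh (2011) therefore run the unadjusted Langevin algorithm (ULA) with the gradient of a random data subset. This adds a subsampling error to the discretisation error of ULA.

Jin, Liu and Latz (2024) asked for the *best-case error* of Langevin methods under subsampling. They removed the time discretisation and studied a diffusion, SGLDiff, that changes its data subset after exponential waiting times. They bounded its bias by a fractional power of the mean waiting time, and asked whether momentum or a different order of the data would help.

In this work, we optimise over the way the data are chosen. We show that the familiar polynomial error comes from choosing the data independently of the injected noise. A suitable dependence makes the error exponentially small for SGLD (Theorems 2.1 and 2.2) and zero for SGLDiff (Theorem 2.4). It can even make SGLD more accurate than ULA (Theorem 2.3). Throughout, the update formula and the law of the injected noise are unchanged, and no move is rejected or reweighted.

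## 2 PROBLEM SETTING

Let $I=\{1,\dots,N\}$ and write $\operatorname{av}_j$ for the average over $j\in I$. The target distribution on $\mathbb R^d$ is
$$\mu(\mathrm dx)\propto e^{-\bar\Phi(x)}\mathrm dx,\qquad \bar\Phi=\operatorname{av}_j\Phi_j,$$
where $\Phi_i\in\mathcal C^1$ is the potential of the $i$-th data subset. The gradient errors $g_i=\nabla\Phi_i-\nabla\bar\Phi$ have average zero. The Langevin diffusion
$$\mathrm d\zeta_t=-\nabla\bar\Phi(\zeta_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t$$
has generator $\mathcal L=\Delta-\nabla\bar\Phi\cdot\nabla$.

Let $\gamma=\mathrm N(0,\mathrm{Id})$ and let $\xi_0,\xi_1,\dots\sim\gamma$ be iid. ULA and SGLD are given by
$$\hat\zeta_{k+1}=\hat\zeta_k-\eta\nabla\bar\Phi(\hat\zeta_k)+\sqrt{2\eta}\,\xi_k,\qquad
\tilde\zeta_{k+1}=\tilde\zeta_k-\eta\nabla\Phi_{i(k)}(\tilde\zeta_k)+\sqrt{2\eta}\,\xi_k. \tag{2.1}$$
These three processes start from the same fixed point.

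A *selection rule* is any random sequence $(i(k))_{k\ge0}$ defined jointly with the noise. It is *Markov* if each $i(k)$ is drawn with fresh randomness from a distribution that depends on $(\tilde\zeta_k,\xi_k)$. A Markov rule is *balanced* if $i(k)$ is uniform given $\tilde\zeta_k$. Under a balanced rule, the indices are iid uniform and the stochastic gradient is unbiased, as in ordinary SGLD. We measure the subsampling error on whole trajectories:
$$\operatorname{err}_k=\operatorname{TV}\big(\operatorname{Law}(\tilde\zeta_1,\dots,\tilde\zeta_k),\ \operatorname{Law}(\hat\zeta_1,\dots,\hat\zeta_k)\big).$$

SGLDiff is the solution of
$$\mathrm d\theta_t=-\nabla\Phi_{\boldsymbol i(t)}(\theta_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t. \tag{2.2}$$
A *switching rule* consists of an initial law and a càdlàg $I$-valued process $\boldsymbol i$, adapted to a filtration in which $W$ is a Brownian motion. Its *rate* is
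$$\limsup_{T\to\infty}T^{-1}\,\mathbb E[\text{number of switches in }[0,T]].$$
Its *long-run laws* are the weak limit points of $T^{-1}\int_0^T\operatorname{Law}(\theta_t)\,\mathrm dt$. With $\mathcal W$ the Wasserstein-1 distance, the best-case error at mean waiting time $\eta$ is
$$\mathcal E(\eta)=\inf\{\mathcal W(\nu,\mu):\ \nu\text{ is a long-run law of a rule with rate at most }1/\eta\}.$$

### 2.1 Contributions and outline

From a **learning perspective**,

- we find the optimal subsampling error of SGLD for every number of steps, including the constant in the exponent;
- we give a rule with exponentially small error that never evaluates the full gradient;
- we show that data selection can remove the discretisation bias to any order; and
- we make SGLDiff exact at a finite switching rate, without reducing its $L^2$ convergence rate.

From a **probabilistic perspective**, we show that a small centred random vector can be added to a suitably coupled standard Gaussian while changing the Gaussian law only by an exponentially small amount. The estimate is dimension-free and its exponent is sharp.

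We state the results in Subsection 2.2 and compare them with earlier work in Subsection 2.3. Sections 3 and 4 explain the arguments, and Section 5 lists open problems. Appendices A–C contain the complete proofs.

### 2.2 Main results

In the first two theorems, $c,C>0$ are universal constants.

**Theorem 2.1.** *Let $0<\eta\sigma^2\le1$.*

*(a) If $\|g_i(x)\|\le\sigma$ for all $i$ and $x$, there is a balanced Markov rule such that, for all $k$,*
$$\operatorname{err}_k\le C(\eta\sigma^2)^{-3/2}\sqrt k\,\exp\Big(-\frac{\pi^2}{\eta\sigma^2}\Big).$$

*(b) Let $\bar\Phi$ be arbitrary, let $N$ be even, and let $\Phi_i(x)=\bar\Phi(x)+(-1)^i\sigma x_1$. Then every selection rule satisfies*
$$\operatorname{err}_k\ge c\min\Big\{1,\sqrt k\,\exp\Big(-\frac{\pi^2}{\eta\sigma^2}\Big)\Big\}.$$

The lower bound includes rules that know all the data and all future noise. Together, the two parts give a sharp threshold. If $\eta\sigma^2=A/\log k$ and $k\to\infty$, then the SGLD trajectory can be made indistinguishable from the full-data trajectory when $A<2\pi^2$. In general this is impossible when $A>2\pi^2$.

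The rule in (a) uses all $N$ gradients. The next theorem avoids this, at the price of a worse constant in the exponent.

**Theorem 2.2.** *Let $\|g_i\|\le\sigma$ for all $i$. Let $0<\delta\le\min\{\eta\sigma^2,1/2\}$ and $\eta\sigma^2\log(1/\delta)\le c$. There is a Markov rule with $\operatorname{err}_k\le k\delta$ that accesses the data only through gradients $\nabla\Phi_j(\tilde\zeta_k)$ with independent uniform $j$. Its expected number of gradients per step, including the one used in the update, is at most*
$$1+C\sqrt{\eta\sigma^2\log(1/\delta)}.$$

For the long-time behaviour, we adopt the two assumptions of Jin et al. (2024). They allow unbounded gradient errors.

**Assumption 2.1 (Smoothness).** Every $\nabla\Phi_i$ is $L$-Lipschitz.

**Assumption 2.2.** For some $K,R>0$ and all $i$, we have $(\nabla\Phi_i(x)-\nabla\Phi_i(y))\cdot(x-y)\ge K\|x-y\|^2$ whenever $\|x-y\|\ge R$.

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold. The following statements hold for sufficiently small $\eta$, with constants depending on the potentials, the dimension and the starting point.*

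*(a) There is a balanced Markov rule with*
$$\sup_k\mathcal W(\operatorname{Law}\tilde\zeta_k,\operatorname{Law}\hat\zeta_k)\le Ce^{-c/\sqrt\eta}.$$

*(b) Suppose that $\bar\Phi$ is smooth, with bounded derivatives of every order at least two. Suppose also that $\operatorname{av}_j g_j(x)g_j(x)^\top\succeq s_0\,\mathrm{Id}$ for some $s_0>0$ and all $x$. Then for every $p$ there is a Markov rule with*
$$\sup_k\mathcal W(\operatorname{Law}\tilde\zeta_k,\operatorname{Law}\zeta_{k\eta})\le C_p\eta^p,\qquad
\limsup_{k\to\infty}\mathcal W(\operatorname{Law}\tilde\zeta_k,\mu)\le C_p\eta^p.$$

ULA has bias of order $\eta$ already for a standard Gaussian target. Thus, in the best case, subsampling makes the Euler–Maruyama scheme more accurate. Part (b) is an existence statement: its rule uses the full data and higher derivatives.

Finally, we turn to SGLDiff. For $\Phi_i\in\mathcal C^2$, define
$$H_i=\mathcal L(\Phi_i-\bar\Phi)=\nabla\cdot g_i-g_i\cdot\nabla\bar\Phi,$$
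$$r_*=\frac12\operatorname{av}_i\int|H_i|\,\mathrm d\mu,\qquad \bar\sigma^2=\operatorname{av}_i\int\|g_i\|^2\mathrm d\mu.$$

**Theorem 2.4.** *Let Assumptions 2.1 and 2.2 hold and let $\Phi_i\in\mathcal C^2$.*

*(a) There is a switching rule with rate $r_*\le\frac12\sqrt{L^2d+L\bar\sigma^2}$ for which $(\theta_t,\boldsymbol i(t))$ is a Markov process with invariant law $\mu\otimes\operatorname{Unif}(I)$. Hence $\mathcal E(\eta)=0$ for $\eta\le1/r_*$.*

*(b) Let $\alpha$ be the spectral gap of $\mathcal L$. There is such a rule, with stationary rate at most $r_*+\alpha$, for which*
$$\chi^2(\operatorname{Law}\theta_t\,|\,\mu)\le e^{-2\alpha t}\chi^2(\operatorname{Law}\theta_0\,|\,\mu)$$
*whenever $\boldsymbol i(0)$ is uniform and independent of $\theta_0$.*

*(c) If $N=2$, then $\mathcal E(\eta)>0$ for every $\eta>1/r_*$.*

The decay rate in (b) is that of the full-data diffusion. In the numerical example of Jin et al. (2024), $\mu=\mathrm N(0,0.1)$ and $g_i(x)=\pm(5x+25)$. There $r_*\approx31.6$, so exact sampling is possible precisely up to $\eta\approx0.032$.

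### 2.3 Comparison with other subsampling methods and related work

For an index process independent of $W$, Jin et al. (2024) bound the bias of SGLDiff by $C\eta^{c_\Phi}$ with $c_\Phi<1/4$. Ordinary SGLD has a subsampling bias of first order (Vollmer et al., 2016). Das et al. (2023) and Paulin and Whalley (2026) exploit the fact that the injected Gaussian partly masks an independent gradient error. Covariance corrections (Vollmer et al., 2016; Das et al., 2023; Ye et al., 2026) and random reshuffling (Shaw and Whalley, 2025) improve the order. All these bounds are powers of $\eta$.

The closest idea in sampling is due to Li et al. (2021). They choose the subset non-uniformly in order to match the full-data transition, and obtain an approximate match. Theorem 2.1 determines how good such a match can be.

The closest mathematical result is the Gaussian fixed point walk of Liu, Sah and Sawhney (2022). They preserve a Gaussian law using steps $\pm a$ together with a rare third step. They also observe that parity excludes the steps $\pm a$ alone, and our lower bound quantifies this observation. Our upper bound treats arbitrary centred families of steps in any dimension, by a different construction.

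Other algorithms already sample exactly or to high accuracy from stochastic gradients. Examples are the Zig-Zag process (Bierkens et al., 2019) and the rejection method of Chen et al. (2026). We do not improve the query complexity of the latter; our question is the error that the dynamics (2.1) and (2.2) must themselves incur. We borrow positive-part jump rates from the Zig-Zag process. Like Chen et al., we use a Bernoulli factory (Keane and O'Brien, 1994).

Tretyakov (2025) uses state-dependent switching to sample mixtures $\sum_ie^{-\Phi_i}$. A posterior is a product of such factors and requires a different balance equation. The argument for Theorem 2.4(b) follows the principle that measure-preserving perturbations do not reduce the $L^2$ convergence rate (Hwang et al., 2005).

## 3 APPROXIMATING THE FULL-DATA DYNAMICS

An SGLD step from $x$ can be written as
$$x-\eta\nabla\bar\Phi(x)+\sqrt{2\eta}\,(\xi+a_i),\qquad a_i=-\sqrt{\eta/2}\;g_i(x). \tag{3.1}$$
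It has the law of a ULA step exactly when $\xi+a_i$ has law $\gamma$. The following lemma is therefore our main tool.

**Lemma 3.1.** *Let $0<\varepsilon\le1$, and let $a_1,\dots,a_N\in\mathbb R^d$ satisfy $\operatorname{av}_ja_j=0$ and $\|a_j\|\le\varepsilon$. There is a coupling of $\xi\sim\gamma$ and $J\sim\operatorname{Unif}(I)$, measurable in $(a_j)$, such that*
$$\chi^2\big(\operatorname{Law}(\xi+a_J)\,|\,\gamma\big)^{1/2}\le C\varepsilon^{-3}e^{-\pi^2/(2\varepsilon^2)}.$$

### Proof sketch of Theorems 2.1 and 2.2

Write the joint law of $(\xi,J)$ as $w_i(x)\gamma(\mathrm dx)/N$. The transform $F_i(z)=\mathbb E\,w_i(z+\xi)$ turns translation of the measure $w_i\gamma$ by $a_i$ into multiplication by $e^{a_i\cdot z}$. So we want
$$\operatorname{av}_iF_i(z)=1,\qquad \operatorname{av}_i\,e^{a_i\cdot z}F_i(z)=1.$$
The generating function of the Bernoulli numbers,
$$B(u)=\frac{u}{e^u-1},$$
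satisfies $e^uB(u)=B(u)+u$. Since the $a_i$ are centred, both equations are solved by
$$F_i(z)=\frac{B(a_i\cdot z)}{\operatorname{av}_jB(a_j\cdot z)}. \tag{3.2}$$
To leading order, the rule selects $i$ with probability proportional to $B(a_i\cdot\xi)$. It prefers subsets whose error opposes the injected noise.

Inverting the transform means averaging (3.2) over a Gaussian imaginary part of $z$. The denominator cannot vanish while all $|\operatorname{Im}(a_j\cdot z)|<\pi$. We clip each imaginary part just below $\pi$, which costs one Gaussian tail. Clipping the indices separately avoids a union bound, so neither $N$ nor $d$ enters.

For Theorem 2.2, we expand (3.2) in a power series and estimate one randomly chosen term from differences of subset gradients. In most steps, no term needs to be evaluated.

## 4 SAMPLING THE DISTRIBUTION OF INTEREST

### Proof sketch of Theorem 2.3

For (a), we apply Lemma 3.1 on a large ball and sum the one-step errors using contractivity. For (b), we replace the right-hand side of the second equation for $F_i$ by the transform of the exact Langevin transition. This is a perturbation of order $\eta$. The $a_i$ have size $\sqrt\eta$ and span $\mathbb R^d$, so a change of order $\sqrt\eta$ in the weights absorbs it.

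### Proof sketch of Theorem 2.4

In continuous time, the following lemma replaces Lemma 3.1. We write $u^\pm$ for positive and negative parts.

**Lemma 4.1.** *Let the assumptions of Theorem 2.4 hold.*

*(a) Let $\boldsymbol i$ jump from $i$ to $j$ with intensity $q_{ij}(\theta_t)$, where the $q_{ij}\ge0$ are continuous and*
$$\sum_j(q_{ij}-q_{ji})=H_i\qquad(i\in I). \tag{4.1}$$
*Then $\mu\otimes\operatorname{Unif}(I)$ is invariant.*

*(b) For $\kappa\ge0$, consider the underdamped dynamics*
$$\mathrm dX_t=V_t\,\mathrm dt,\qquad \mathrm dV_t=-\kappa V_t\,\mathrm dt-\nabla\Phi_{\boldsymbol i(t)}(X_t)\,\mathrm dt+\sqrt{2\kappa}\,\mathrm dW_t,$$
*with intensities $q_{ij}(x,v)=N^{-1}\big(v\cdot(\nabla\Phi_j(x)-\nabla\Phi_i(x))\big)^+$. Then $\mu\otimes\gamma\otimes\operatorname{Unif}(I)$ is invariant.*

The solution of (4.1) with the fewest switches is
$$q_{ij}=\frac{H_i^+H_j^-}{\sum_lH_l^-},\qquad 0/0:=0. \tag{4.2}$$
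For the converse in Theorem 2.4(c), we show that exactness forces both subsets to be equally likely wherever their gradients differ. This determines the necessary flux between the two indices.

Equation (4.1) also has a solution that does not need the full gradient. With $H_{il}=\Delta\Phi_i-\nabla\Phi_i\cdot\nabla\Phi_l$, take
$$q_{ij}=N^{-1}\operatorname{av}_l\,(H_{il}-H_{jl})^+. \tag{4.3}$$
Its rate is at most $2r_*+\bar\sigma^2$. Given local bounds for thinning, each switching decision in (4.3) involves the current subset and two uniformly drawn ones. In Lemma 4.1(b), one additional gradient suffices.

## 5 CONCLUSIONS AND OPEN PROBLEMS

Following one data subset at a time does not force a polynomial error. For SGLD, the unavoidable error comes from a lattice obstruction and is exponentially small. For SGLDiff, finitely many switches per unit time remove the bias completely. Theorem 2.1(b) also shows a limit: no selection rule removes the need for small $\eta\sigma^2$ when the whole trajectory is to be reproduced.

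**More than two subsets.** For $N>2$, we only prove that $r_*$ is an upper bound on the critical rate. Rules whose index is not uniform given the state may switch less often.

**Momentum.** Lemma 4.1(b) removes the bias of the underdamped dynamics. We have not determined how switching affects their convergence rate.

**Cheap rules.** Can a bounded expected number of gradients attain the constant $\pi^2$, or the higher orders in Theorem 2.3(b)?

# Supplementary Materials

## A Proofs of Theorems 2.1 and 2.2

All constants in this appendix are universal. We write $\iota=\sqrt{-1}$ and extend the dot product bilinearly to $\mathbb C^d$. Put $\varrho=e^{-\pi^2/(2\varepsilon^2)}$.

### A.1 Proof of Lemma 3.1

Under the independent coupling, $\xi+a_J$ has $\gamma$-density $\operatorname{av}_ie^{a_i\cdot y-\|a_i\|^2/2}$. Its $L^2(\gamma)$ norm is at most $e^{1/2}$. We may therefore assume that $\varepsilon$ is below a small universal constant.

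**Step 1: scalar estimates.** Let
$$G(u)=B(u)+\tfrac u2=e^uB(u)-\tfrac u2=\tfrac u2\coth\tfrac u2.$$
For real $s$, we have $0<B(s)\le2G(s)$ and $1\le G(s)\asymp1+|s|$.

The function $B$ is analytic for $|\operatorname{Im}u|<2\pi$. It behaves like $ue^{-u}$ as $\operatorname{Re}u\to\infty$ and like $-u$ as $\operatorname{Re}u\to-\infty$. Hence, for $u=s+\iota v$ with $|v|\le\pi$,
$$|B(u)|+|B'(u)|\le CB(s),\qquad |B'(u)|+|G'(u)|\le C. \tag{A.1}$$
Moreover,
$$\operatorname{Re}G(s+\iota v)=\frac{s\sinh s+v\sin v}{2(\cosh s-\cos v)}.$$
Let $r=\pi-\varepsilon^2$ and $|v|\le r$. Then
$$v\sin v\ge\frac{\varepsilon^2}{\pi}v^2\ge\frac{2\varepsilon^2}{\pi}(1-\cos v),\qquad s\sinh s\ge2(\cosh s-1).$$
Consequently,
$$\operatorname{Re}G(s+\iota v)\ge\max\Big\{\frac{\varepsilon^2}{\pi},\ \frac s2\tanh\frac s2\Big\}\ge c\varepsilon^2G(s). \tag{A.2}$$

**Step 2: the weights.** Let $[v]$ be the projection of $v$ onto $[-r,r]$. For $x,\omega\in\mathbb R^d$, define
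$$s_j=a_j\cdot x,\quad v_j=a_j\cdot\omega,\quad u_j=s_j+\iota[v_j],\quad \chi_j=\mathbf 1_{\{|v_j|>r\}},$$
and
$$D=\operatorname{av}_jG(u_j),\qquad D_0(x)=\operatorname{av}_jG(s_j)\ge1,\qquad F_i(x,\omega)=\frac{B(u_i)}{D}.$$
By (A.2),
$$|D|\ge c\varepsilon^2D_0. \tag{A.3}$$
Take $\omega\sim\gamma$ and set $w_i(x)=\mathbb E F_i(x,\omega)$. This is real, because $\omega\mapsto-\omega$ conjugates $F_i$. The Gaussian tail bound gives
$$\mathbb E[(1+|v_j|)\chi_j]\le C\varepsilon e^{-r^2/(2\varepsilon^2)}\le C\varepsilon\varrho. \tag{A.4}$$

For $b\in\mathbb C^d$, write $\bar\partial_b=b\cdot(\nabla_x+\iota\nabla_\omega)$. Almost everywhere, $\bar\partial_bu_j=(b\cdot a_j)\chi_j$. The quotient rule, (A.1) and (A.3) give
$$|\bar\partial_bF_i|\le C\varepsilon^{-4}\frac{B(s_i)}{D_0}\Big(|b\cdot a_i|\chi_i+\operatorname{av}_j|b\cdot a_j|\chi_j\Big). \tag{A.5}$$
The functions $F_i$ are locally Lipschitz with polynomially bounded derivatives. This justifies the differentiations and integrations by parts below.

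**Step 3: positivity.** Let $\bar v=\operatorname{av}_j|v_j|$. By (A.1),
$$|B(u_i)/B(s_i)-1|\le C|v_i|,\qquad |D/D_0-1|\le C\bar v.$$
Thus $D_0/|D|\le2$ when $\bar v$ is below a constant. With (A.3), this yields $D_0/|D|\le2+C\varepsilon^{-2}\bar v^2$ everywhere. Therefore
$$\Big|\frac{w_i(x)}{B(s_i)/D_0}-1\Big|\le C\,\mathbb E\big[(|v_i|+\bar v)(1+\varepsilon^{-2}\bar v^2)\big]\le C\varepsilon.$$
So $w_i(x)>0$ for all $i$ and $x$.

**Step 4: three marginals.** Let
$$P(y)=\operatorname{av}_i\,w_i(y-a_i)\,e^{a_i\cdot y-\|a_i\|^2/2}.$$
This is the $\gamma$-density of the image of $w_i(x)\gamma(\mathrm dx)/N$ under $(x,i)\mapsto x+a_i$. We claim that, with $\delta_0=C\varepsilon^{-3}\varrho$ and for all $x,i,y$,
$$|\operatorname{av}_jw_j(x)-1|\le\delta_0,\qquad\Big|\int w_i\,\mathrm d\gamma-1\Big|\le\delta_0,\qquad|P(y)-1|\le\delta_0. \tag{A.6}$$

*First bound.* Let $\bar u=\operatorname{av}_ju_j$. Since the $a_j$ are centred, $|\bar u|\le\operatorname{av}_j|v_j|\chi_j$. By the definition of $G$, (A.3) and (A.4),
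$$\operatorname{av}_iF_i=1-\frac{\bar u}{2D},\qquad\operatorname{av}_ie^{u_i}F_i=1+\frac{\bar u}{2D},\qquad\mathbb E\Big|\frac{\bar u}{D}\Big|\le C\varepsilon^{-1}\varrho. \tag{A.7}$$
This proves the first bound.

*Second bound.* Let $\xi\sim\gamma$ be independent of $\omega$, and put $m(t)=\mathbb EF_i(t\xi,t\omega)$. Then $m(0)=1$ and $m(1)=\int w_i\,\mathrm d\gamma$. Rotation invariance of $(\xi,\omega)$ gives
$$\mathbb E\big[(\xi\cdot\nabla_\omega F_i-\omega\cdot\nabla_xF_i)(t\xi,t\omega)\big]=0.$$
Hence $m'(t)=\mathbb E[(\bar\partial_{\xi-\iota\omega}F_i)(t\xi,t\omega)]$. For $t\le1$, (A.4) and (A.5) imply
$$|m'(t)|\le C\varepsilon^{-4}\max_j\mathbb E\big[(1+|a_i\cdot\xi|)(|a_j\cdot\xi|+|v_j|)\chi_j\big]\le C\varepsilon^{-3}\varrho.$$

*Third bound.* For $t\in[0,1]$, put
$$\psi_i(t)=e^{a_i\cdot y+((1-t)^2-1)\|a_i\|^2/2}\ \mathbb E\big[F_i(y-ta_i,\omega)\,e^{\iota(1-t)v_i}\big],$$
so that $\operatorname{av}_i\psi_i(1)=P(y)$. Differentiate and use the identity $\mathbb E[v_if(\omega)]=\mathbb E[a_i\cdot\nabla f(\omega)]$. The terms containing $(1-t)\|a_i\|^2$ cancel, which leaves
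$$|\psi_i'(t)|\le e^{a_i\cdot y}\,\mathbb E|\bar\partial_{a_i}F_i(y-ta_i,\omega)|\le C\varepsilon^{-1}\varrho\,\frac{e^{a_i\cdot y}B(a_i\cdot y)}{D_0(y)}.$$
Here we used (A.4), (A.5), and the fact that shifting the real arguments of $B$ and $G$ by at most $\varepsilon^2$ changes their values by bounded factors.

The last fraction has average one over $i$. Thus $P(y)$ is within $C\varepsilon^{-1}\varrho$ of
$$\operatorname{av}_i\psi_i(0)=\mathbb E\operatorname{av}_i\,e^{a_i\cdot y+\iota v_i}F_i(y,\omega).$$
Replacing $v_i$ by $[v_i]$ costs another $C\varepsilon^{-1}\varrho$, by (A.1), (A.3) and (A.4). The second identity in (A.7) now completes the proof of (A.6).

**Step 5: exact marginals.** Define the deficits
$$A(x)=1-\frac{\operatorname{av}_jw_j(x)}{1+2\delta_0},\qquad A_i=1-\frac{\int w_i\,\mathrm d\gamma}{1+2\delta_0}.$$
They lie between $\delta_0/(1+2\delta_0)$ and $3\delta_0/(1+2\delta_0)$. They also have the same mean $\bar A=\int A\,\mathrm d\gamma=\operatorname{av}_iA_i$. Hence the weights
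$$\frac{w_i(x)}{1+2\delta_0}+\frac{A(x)A_i}{\bar A}$$
define a coupling of $\gamma$ and $\operatorname{Unif}(I)$.

The second summand is at most $9\delta_0$. So the $\gamma$-density of $\xi+a_J$ differs from one by at most
$$3\delta_0+9\delta_0\operatorname{av}_ie^{a_i\cdot y-\|a_i\|^2/2}.$$
This has $L^2(\gamma)$ norm at most $C\delta_0$. ∎

### A.2 Proof of Theorem 2.1

Set $\varepsilon=\sigma\sqrt{\eta/2}$, so that $\varrho=e^{-\pi^2/(\eta\sigma^2)}$.

(a) In every step, apply Lemma 3.1 to the vectors in (3.1), and draw $i(k)$ from the conditional law of $J$ given $\xi=\xi_k$. This rule is Markov and balanced. Relative entropy is bounded by $\chi^2$. By the chain rule, the relative entropy of the two trajectory laws is therefore at most $Ck\varepsilon^{-6}\varrho^2$. Pinsker's inequality gives the claim.

(b) For a trajectory $(x_n)$, let $Y_n$ be the first coordinate of
$$\frac{x_{n+1}-x_n+\eta\nabla\bar\Phi(x_n)}{\sqrt{2\eta}},$$
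and put $S_n=\operatorname{sgn}\cos(\pi Y_n/\varepsilon)$.

Under ULA, $Y_n=\xi_{n,1}$. The signs $S_n$ are then iid, and the Fourier series of the square wave gives their mean as
$$m=\frac4\pi\sum_{l\ge0}\frac{(-1)^l}{2l+1}\varrho^{(2l+1)^2}\ge\frac\varrho2.$$
Under SGLD with any rule, $Y_n=\xi_{n,1}\pm\varepsilon$. Both choices reverse the sign of the cosine. So the $S_n$ are iid with mean $-m$, whatever the rule.

We may assume that $k$ is odd, by discarding one step if necessary. The function $f(p)=\mathbb P(\operatorname{Bin}(k,p)>k/2)$ is increasing, and
$$f'(p)=k\binom{k-1}{(k-1)/2}(p(1-p))^{(k-1)/2}\ge c\sqrt k\qquad\text{for }|p-\tfrac12|\le\frac1{4\sqrt k}.$$
Comparing the probabilities that most signs are positive gives
$$\operatorname{err}_k\ge f\Big(\frac{1+m}2\Big)-f\Big(\frac{1-m}2\Big)\ge c\min\{1,\sqrt k\,\varrho\}.\qquad∎$$

### A.3 Proof of Theorem 2.2

Keep $\varepsilon$ and $a_j$ as above, and let $\tau=\sqrt{3\eta\sigma^2\log(1/\delta)}$. By the choice of $c$, we may assume that $\tau\le1/16$ and that $\varepsilon$ is small.

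Draw $\omega\sim\gamma$ independently of the injected noise $\xi$, and put $z_j=a_j\cdot(\xi+\iota\omega)$. A difference $z_j-z_l$ can be computed from $\nabla\Phi_j$ and $\nabla\Phi_l$ alone.

**A power series.** Write $B(u)=\sum_nb_nu^n$. We have $|b_n|\le2^{-n}$, because $b_0=1$, $b_1=-1/2$, the other odd coefficients vanish, and $|b_{2l}|\le4(2\pi)^{-2l}$.

A *word* is a tuple $\mathbf n=(n_0,\dots,n_m)$ with $m\ge0$, $n_0\ge0$ and $n_1,\dots,n_m\ge1$. Its degree is $n=n_0+\dots+n_m$. There are $2^n$ words of degree $n$. Set $b_{\mathbf n}=(-1)^m\prod_tb_{n_t}$, so that $|b_{\mathbf n}|\le2^{-n}$.

For $y\in\mathbb C^N$ with all $|y_j|\le\tau$, put $y_j^\circ=y_j-\operatorname{av}_ly_l$. The geometric series gives the absolutely convergent expansion
$$\Psi_i(y):=\frac{B(y_i^\circ)}{\operatorname{av}_jB(y_j^\circ)}=\sum_{\mathbf n}b_{\mathbf n}\,(y_i^\circ)^{n_0}\prod_{t=1}^m\operatorname{av}_j(y_j^\circ)^{n_t}. \tag{A.8}$$
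In particular, $|\Psi_i(y)|\le2$ and $\operatorname{av}_i\Psi_i(y)=1$.

**The rule.** Let $p=\sum_{n\ge1}(4\tau)^n\le8\tau$. Keeping $\xi$ and $\omega$ fixed, repeat the following round until a candidate is accepted. That candidate is $i(k)$.

1. Draw a uniform candidate $j_0$.
2. With probability $1-p$, accept it. Otherwise choose a word of positive degree, where each word of degree $n$ has unconditional probability $(2\tau)^n$.
3. Draw independent uniform indices $j_1,\dots,j_m$ and $l_{t,s}$, and compute
$$Y=\frac{b_{\mathbf n}}{(2\tau)^n}\prod_{t=0}^m\prod_{s=1}^{n_t}(z_{j_t}-z_{l_{t,s}}).$$
If $|Y|>1/2$, replace $Y$ by zero. Accept with probability $\frac12+(1-\frac p2)\operatorname{Re}Y$.

A round succeeds with probability at least $1-p$. On average it uses at most $1+\sum_n2n(4\tau)^n\le1+C\tau$ gradients. By Wald's identity, the expected total given $(\xi,\omega)$ is at most $1+C\tau$.

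**Its error.** Let
$$y_j=z_j\mathbf 1_{\{|z_j|\le\tau\}},\qquad T=\operatorname{av}_j(1+|z_j|)\mathbf 1_{\{|z_j|>\tau\}}.$$
The Gaussian tail in the plane gives $\mathbb ET\le Ce^{-\tau^2/(2\varepsilon^2)}=C\delta^3$.

Run the rule with $y$ in place of $z$ and with the same randomness. The two runs agree unless an index with $|z_j|>\tau$ is drawn. Given $(\xi,\omega)$, this has probability at most $CT$, since the expected number of draws is bounded.

In the run with $y$, we always have $|Y|\le2^{-n}$. By (A.8), candidate $i$ is accepted with probability
$$1-\tfrac p2+(1-\tfrac p2)(\operatorname{Re}\Psi_i(y)-1)=(1-\tfrac p2)\operatorname{Re}\Psi_i(y).$$
This run therefore returns $i$ with probability $\operatorname{Re}\Psi_i(y)/N$.

We now compare $\Psi_i(y)$ with $F_i(\xi,\omega)$ from Subsection A.1. Since $\operatorname{av}_jz_j=0$, we have $\operatorname{av}_j|y_j^\circ-u_j|\le2T$. Also $\operatorname{av}_jB(y_j^\circ)=\operatorname{av}_jG(y_j^\circ)$, so
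$$F_i-\Psi_i=\frac{B(u_i)-B(y_i^\circ)}{D}+\Psi_i\,\frac{\operatorname{av}_j(G(y_j^\circ)-G(u_j))}{D}.$$
By (A.1) and (A.3), $\operatorname{av}_i|F_i-\Psi_i|\le C\varepsilon^{-2}T$.

Thus the joint law of $(\xi,i(k))$ is within $C\varepsilon^{-2}\delta^3$ of $w_i\gamma/N$ in total variation. By (A.6), the one-step error is at most $C\varepsilon^{-2}\delta^3+\delta_0$. Since $\tau\le1$ and $\delta\le2\varepsilon^2$, this is at most $C\delta^2\le\delta$. Coupling the two chains step by step gives $\operatorname{err}_k\le k\delta$. ∎

## B Proof of Theorem 2.3

In this appendix, constants may depend on the problem.

### B.1 Reduction to one step

Assumptions 2.1 and 2.2 imply $x\cdot\nabla\Phi_i(x)\ge K\|x\|^2/2-C$. For small $\eta$, any Markov rule therefore satisfies
$$\|\tilde\zeta_{k+1}\|^2\le(1-c\eta)\|\tilde\zeta_k\|^2+C\eta+2\sqrt{2\eta}\,\tilde\zeta_k\cdot\xi_k+4\eta\|\xi_k\|^2.$$
The right-hand side does not involve the index. Let $M_k=\mathbb Ee^{b\|\tilde\zeta_k\|^2}$ for a small fixed $b>0$. Integrating out $\xi_k$ and applying Jensen's inequality gives $M_{k+1}\le e^{C\eta}M_k^{1-c\eta/2}$. Hence
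$$\sup_kM_k\le C. \tag{B.1}$$

Let $Q$ be either the ULA kernel or the Langevin kernel at time $\eta$. Under our assumptions, there are $c,C>0$ such that, for all small $\eta$ and all $n$,
$$\mathcal W(\nu Q^n,\nu'Q^n)\le Ce^{-c\eta n}\,\mathcal W(\nu,\nu').$$
This is due to Eberle (2016) for the diffusion and to Eberle and Majka (2019) for ULA.

Let $e(x)$ be the Wasserstein distance between $Q(x,\cdot)$ and the law of an SGLD step from $x$. For any rule, $e(x)\le C(1+\|x\|)$. Telescoping and (B.1) give, for every $\ell\ge1$,
$$\sup_k\mathcal W\big(\operatorname{Law}\tilde\zeta_k,\ Q^k(\tilde\zeta_0,\cdot)\big)\le\frac C\eta\Big(\sup_{\|x\|\le\ell}e(x)+e^{-c\ell^2}\Big). \tag{B.2}$$
Outside the ball of radius $\ell$, we choose the index uniformly and independently.

### B.2 Proof of part (a)

Take $\ell=\eta^{-1/4}$. On this ball, $\|g_i\|\le C\eta^{-1/4}$, so Lemma 3.1 applies with $\varepsilon=C\eta^{1/4}$. The Gaussian Poincaré inequality gives $\mathcal W(\nu,\gamma)\le\chi^2(\nu|\gamma)^{1/2}$. Hence $e(x)\le Ce^{-c/\sqrt\eta}$ on the ball, and (B.2) proves the claim. ∎

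### B.3 Proof of part (b)

Take $\ell=\log(1/\eta)$ and $h=\sqrt\eta$. Fix an integer $m\ge2p+2$ and a point $x$ with $\|x\|\le\ell$. The symbol $\tilde O$ hides powers of $\ell$ and is uniform in such $x$.

**Expansion of the exact transition.** Start the diffusion at $x$ and write $\zeta_{\eta t}=x-\eta t\nabla\bar\Phi(x)+\sqrt{2\eta}\,Y_t$. Then $Y_0=0$ and $\mathrm dY_t=f_h(t,Y_t)\,\mathrm dt+\mathrm dW_t$ for a Brownian motion $W$, where
$$f_h(t,y)=-\frac h{\sqrt2}\Big(\nabla\bar\Phi\big(x-h^2t\nabla\bar\Phi(x)+\sqrt2hy\big)-\nabla\bar\Phi(x)\Big).$$
We have $\|f_h(t,y)\|\le Ch^2(1+\|y\|)$. All $h$-derivatives of $f_h$ are polynomially bounded in $(x,y)$.

By Girsanov's theorem, the $\gamma$-density of $Y_1$ is $\mathbb E[Z_h\mid W_1=y]$, where
$$Z_h=\exp\Big(\int_0^1f_h(t,W_t)\cdot\mathrm dW_t-\frac12\int_0^1\|f_h(t,W_t)\|^2\mathrm dt\Big).$$
For small $h$, $Z_h$ is bounded in $L^4$. The $h$-derivatives of its exponent have moments $\tilde O(1)$ of every order. Taylor's formula therefore applies to $Z_h$ in $L^2$.

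The coefficient of $h$ vanishes. Each higher coefficient has mean zero and a finite Wiener chaos expansion, so its conditional expectation given $W_1$ is a polynomial. Thus the density of $Y_1$ equals
$$1+\sum_{n=2}^mh^nR_n(y)+\tilde O(h^{m+1})\qquad\text{in }L^2(\gamma). \tag{B.3}$$
The polynomials $R_n$ have bounded degree, coefficients $\tilde O(1)$, and mean zero under $\gamma$.

**Matching the expansion.** Consider the transform
$$\hat w(z)=\int w(y)e^{z\cdot y-z\cdot z/2}\,\gamma(\mathrm dy).$$
It maps Hermite polynomials to monomials, so it is a degree-preserving bijection on polynomials. Translating $w\gamma$ by $a$ multiplies $\hat w$ by $e^{a\cdot z}$.

Since $\hat R_n(0)=0$, we can write $\hat R_n(z)=z\cdot V_n(z)$ with the polynomial vector $V_n(z)=\int_0^1\nabla\hat R_n(tz)\,\mathrm dt$. Let $\alpha_i=-g_i(x)/\sqrt2$, so that $a_i=h\alpha_i$. Put $S=\operatorname{av}_j\alpha_j\alpha_j^\top\succeq(s_0/2)\mathrm{Id}$ and $u_i=h\alpha_i\cdot z$. Define
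$$T_i=\sum_{n=2}^mh^{n-1}\alpha_i\cdot S^{-1}V_n(z),\qquad
F_i=B(u_i)\Big(T_i+\frac{1-\operatorname{av}_jB(u_j)T_j}{\operatorname{av}_jB(u_j)}\Big).$$
Each $F_i$ is a formal power series in $h$, with polynomial coefficients and constant term one. Using $(e^u-1)B(u)=u$ and $\operatorname{av}_iu_i=0$, we find
$$\operatorname{av}_iF_i=1,\qquad\operatorname{av}_ie^{u_i}F_i=1+\operatorname{av}_iu_iT_i=1+\sum_{n=2}^mh^n\hat R_n. \tag{B.4}$$

Let $w_i$ be the polynomial whose transform is $F_i$ truncated after $h^m$. Then $\operatorname{av}_iw_i=1$, and the coefficients of $w_i-1$ are $\tilde O(h)$. By (B.4) and Taylor's formula in $L^2(\gamma)$, the function
$$\operatorname{av}_i\,w_i(y-a_i)\,e^{a_i\cdot y-\|a_i\|^2/2}$$
has the same expansion (B.3).

For $\|\xi\|\le\ell$ and small $\eta$, all $w_i(\xi)$ are positive. In this case we select $i$ with probability $w_i(\xi)/N$, and otherwise we select uniformly. The modification on $\{\|\xi\|>\ell\}$ changes the integrals of 1-Lipschitz functions vanishing at zero by $O(e^{-c\ell^2})$.

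Hence $e(x)\le Ch^m$ for $\|x\|\le\ell$. Now (B.2) gives the first estimate. The second follows because $\mathcal W(\operatorname{Law}\zeta_t,\mu)\to0$. ∎

## C Proof of Theorem 2.4

### C.1 Proof of Lemma 4.1

The drifts are Lipschitz, so the state stays bounded on bounded time intervals, whatever the indices. The intensities are locally bounded. Thus the switched processes do not explode, and their martingale problems are well posed.

We use Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17). For such a martingale problem, with continuous coefficients and generator $\mathcal A$, a probability measure $M$ is invariant if $\int\mathcal Af\,\mathrm dM=0$ for all $f\in\mathcal C_c^\infty$.

In (a), the generator is
$$\mathcal Af_i=\mathcal Lf_i-g_i\cdot\nabla f_i+\sum_jq_{ij}(f_j-f_i).$$
Integration by parts and (4.1) give
$$\sum_i\int\mathcal Af_i\,\mathrm d\mu=\sum_i\int f_i\Big(H_i-\sum_j(q_{ij}-q_{ji})\Big)\mathrm d\mu=0.$$

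In (b), the full-data generator preserves $\mu\otimes\gamma$, and the additional drift term is $-g_i(x)\cdot\nabla_v$. The same computation applies with $H_i$ replaced by $-v\cdot g_i(x)$. The required identity holds because
$$\sum_j(q_{ij}-q_{ji})=\operatorname{av}_j\,v\cdot(g_j-g_i)=-v\cdot g_i.\qquad∎$$

We also verify (4.3). We have $H_{il}-H_{jl}=H_i-H_j-(g_i-g_j)\cdot g_l$. Hence $q_{ij}-q_{ji}=(H_i-H_j)/N$, which implies (4.1). The stationary rate is
$$\frac12\operatorname{av}_{i,j,l}\int|H_{il}-H_{jl}|\,\mathrm d\mu\le2r_*+\bar\sigma^2.$$

### C.2 Proof of part (a)

Since $\sum_iH_i=0$, we have $\sum_iH_i^+=\sum_iH_i^-$. The intensities (4.2) are therefore continuous and satisfy
$$\sum_jq_{ij}=H_i^+,\qquad\sum_jq_{ji}=H_i^-.$$
So Lemma 4.1 applies, and the stationary rate is $\operatorname{av}_i\int H_i^+\,\mathrm d\mu=r_*$.

The integrated Bochner identity reads
$$\int H_i^2\,\mathrm d\mu=\int\Big(\|\nabla^2\Phi_i-\nabla^2\bar\Phi\|_F^2+g_i^\top\nabla^2\bar\Phi\,g_i\Big)\mathrm d\mu.$$
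It extends to our $\mathcal C^2$ potentials by mollification, since their Hessians are bounded and $\mu$ has Gaussian tails. Moreover,
$$\operatorname{av}_i\|\nabla^2\Phi_i-\nabla^2\bar\Phi\|_F^2\le\operatorname{av}_i\|\nabla^2\Phi_i\|_F^2\le L^2d.$$
The Cauchy–Schwarz inequality gives $(2r_*)^2\le L^2d+L\bar\sigma^2$. ∎

### C.3 Proof of part (b)

Add $\alpha/N$ to every intensity in (4.2). This preserves (4.1) and increases the rate by at most $\alpha$. Let $M=\mu\otimes\operatorname{Unif}(I)$, let $P_t$ be the semigroup, and put $u_t=P_tf$ for $f\in\mathcal C_c^\infty$.

The components of $u$ are bounded and solve uniformly parabolic equations with locally bounded coefficients and sources. By interior regularity, they lie in $W^{1,2}_{p,\mathrm{loc}}$ for all $p<\infty$. The Itô–Krylov formula therefore gives the quadratic variation of the bounded martingale $s\mapsto u_{t-s}(\theta_s,\boldsymbol i(s))$. Taking expectations in stationarity yields, for almost every $t$,
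$$-\frac{\mathrm d}{\mathrm dt}\operatorname{Var}_M(u_t)=\int\Big(2\|\nabla u_t(x,i)\|^2+\sum_jq_{ij}(x)\big(u_t(x,j)-u_t(x,i)\big)^2\Big)\mathrm dM.$$

By the Poincaré inequality, the first term is at least $2\alpha$ times the mean variance in $x$. Since $q_{ij}\ge\alpha/N$, the second is at least $2\alpha$ times the mean variance in $i$. Variance is subadditive for product measures, so their sum is at least $2\alpha\operatorname{Var}_M(u_t)$.

Thus $P_t$ has norm at most $e^{-\alpha t}$ on the mean-zero functions in $L^2(M)$, and so does its adjoint. This is the stated $\chi^2$ bound for the joint law. Passing to the $\theta$-marginal can only decrease $\chi^2$. ∎

### C.4 Proof of part (c)

Let $\psi=(\Phi_1-\Phi_2)/2$, $g=\nabla\psi$ and $H=\mathcal L\psi$. Encode the index by $s_t\in\{1,-1\}$, so that the drift is $-\nabla\bar\Phi-s_tg$.

Consider a rule with rate at most $r$ and one of its long-run laws. Along a subsequence, the time-averaged laws of $(\theta_t,s_t)$ converge to a measure $M$ that has this law as its first marginal. For $\varphi\in\mathcal C_c^\infty$, apply Itô's formula to $\varphi(\theta_t)$ and to $s_t\varphi(\theta_t)$. Each switch changes the latter by at most $2\|\varphi\|_\infty$. Dividing by the length of the time interval and passing to the limit gives
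$$\int(\mathcal L\varphi-s\,g\cdot\nabla\varphi)\,\mathrm dM=0,\qquad
\Big|\int(s\,\mathcal L\varphi-g\cdot\nabla\varphi)\,\mathrm dM\Big|\le2r\|\varphi\|_\infty. \tag{C.1}$$

Suppose that $\mathcal E(1/r)=0$. The conditions (C.1) are preserved under weak limits, so they hold for some $M$ with first marginal $\mu$. Let $z(x)=\mathbb E_M[s\mid x]$. The first condition becomes
$$\int g\cdot\nabla\varphi\;z\,\mathrm d\mu=0,$$
and it extends to all $\varphi\in\mathcal C_c^1$.

Let $(S_t)$ be the flow of the Lipschitz $\mathcal C^1$ field $g$. Applying the identity to $\varphi\circ S_t$ shows that $z\mu$ is invariant under this flow. Since each $S_t$ is a bijection, the finite measure $|z|\mu$ is invariant as well. Hence
$$\int\big(\arctan\psi(S_1x)-\arctan\psi(x)\big)\,|z(x)|\,\mu(\mathrm dx)=0.$$
The bracket is non-negative, and it is positive on the open set $O=\{g\ne0\}$. Therefore $z=0$ almost everywhere on $O$.

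For $\varphi\in\mathcal C_c^\infty(O)$, the second condition in (C.1) now reads
$$\Big|\int H\varphi\,\mathrm d\mu\Big|\le2r\|\varphi\|_\infty.$$
So $\int_O|H|\,\mathrm d\mu\le2r$. Outside $O$, both $g$ and $\nabla g$ vanish almost everywhere, and hence so does $H$. We conclude that $r\ge r_*$. ∎
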